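# Certifying a Known Maximum of a Hölder Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourdin, Jaumard and Ellaia compare their univariate Hölder method with a best possible algorithm, which knows the function and bounds it by $f^*+\varepsilon$ with the fewest evaluations. We ask how closely this number can be approached by an algorithm that is told only the maximum value $f^*$. The functions are defined on the unit cube of $\mathbb R^n$ and are Hölder for the Euclidean norm, with exponent $1/\alpha<1$ and a known constant that may be attained. The optimal worst-case ratio has order $\varepsilon^{1-\alpha}$ for $n=1$ and $\varepsilon^{3/2-2\alpha}$ for $n=2$. For fixed $\alpha$ and large $n$, its exponent is $n\alpha-(\gamma(\alpha)+o(1))\sqrt n$, where $\gamma$ is explicit and changes form at $\alpha=3/2$ and $\alpha=2$. The upper bound comes from an algorithm that searches for cusps in regions it has already discarded. In large dimension, no algorithm that avoids these regions is optimal.

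**Key words:** Global optimization, Hölder functions, best possible algorithm, competitive ratio.

## 1. Introduction

Let $\mathcal H$ be the class of functions on $R=[0,1]^n$ such that

$$|f(x)-f(y)|\le \|x-y\|^{1/\alpha}\qquad (x,y\in R),$$

where $\alpha>1$ and the norm is Euclidean. Evaluations at points $z_i$ yield the upper-bounding function $\min_i\{f(z_i)+\|x-z_i\|^{1/\alpha}\}$. Let $N_{best}$ be the least number of points for which its height is at most $f^*+\varepsilon$, where $f^*=\max f$.

Gourdin, Jaumard and Ellaia [6] proposed two branch-and-bound algorithms for this class, $HOL^1$ and $HOL^n$ (see also Lera and Sergeyev [9]). On their test functions, $HOL^1$ needs about $1.4N_{best}$ evaluations, as Piyavskii's algorithm [10] does for Lipschitz functions. They make no such comparison for $n\ge2$. In the univariate Lipschitz case the observation is backed by a theorem of Hansen, Jaumard and Lu [7]: the height $f^*+\varepsilon$ is reached within $2N_{best}+1$ evaluations. For multivariate Lipschitz functions whose constant is strictly overestimated, Bachoc, Cesari and Gerchinovitz [3] describe the necessary number of evaluations by an integral, up to a logarithm which Zhao [11] has removed. These multivariate lower bounds degenerate when the constant is attained.

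The construction of a best upper-bounding function in [6] takes $f^*$ as given. We grant the same information to every algorithm and ask how many evaluations it needs to *find* a good upper-bounding function. The answer is governed by a feature absent from the Lipschitz case. A Hölder function may have a downward cusp which is invisible outside a tiny ball, and whose tip certifies distant points that are otherwise expensive to certify.

We first show that, for functions with $N_{best}$ bounded by a sufficiently large constant, the optimal worst-case number of evaluations has order $\varepsilon^{(n+1)/2-n\alpha}$. For $n\le2$ this is also the optimal worst-case ratio to $N_{best}$, and the algorithms of [6] attain it.

In large dimension it pays to look for the cusps. For fixed $\alpha>1$, the optimal ratio has exponent $n\alpha-\gamma(\alpha)\sqrt n+O(n^{1/4}\sqrt{\ln n})$, where

$$\gamma(\alpha)=\begin{cases}2\alpha & 1<\alpha\le 3/2,\\[2pt] \alpha\sqrt{2/(\alpha-1)} & 3/2\le\alpha\le2,\\[2pt] \sqrt2\,\alpha/(\alpha-1) & \alpha\ge2.\end{cases}$$

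By contrast, $HOL^n$ and all algorithms that evaluate only at points not yet discarded have exponent at least $n\alpha-\sqrt{2n}-O(1)$. This is worse for large $n$, since $\gamma(\alpha)>\sqrt2$.

Section 2 fixes the framework. Section 3 treats small certificates and dimensions one and two. Section 4 presents the new algorithm and the lower bounds in large dimension. A geometric estimate is proved in the appendix.

## 2. A Framework for Comparing Algorithms

### 2.1. Notation

Put $\beta=1/\alpha$, $\alpha'=\alpha/(\alpha-1)$ and $\mu=\varepsilon^\alpha$. Then

$$\gamma(\alpha)^2=2\min\{\alpha',\alpha\}\min\{\alpha',2\alpha\}.$$

Throughout, $\varepsilon$ is sufficiently small. Positive constants $c,C$ may depend on $n$, $\alpha$ and the branching number of $HOL^n$. In exponents, $O(\cdot)$ refers to $n\to\infty$ with $\alpha$ fixed.

We write $B(z,r)$ for a closed ball, $|W|$ for the volume of $W$, $|W|_\varrho$ for the volume of its $\varrho$-neighbourhood, and $\delta_W(x)$ for the distance from $x$ to $W$. A maximal $\varrho$-separated subset of a bounded set $W$ has of the order of $\varrho^{-n}|W|_\varrho$ points.

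We use John's theorem [8]: a convex body contains an ellipsoid whose concentric dilate by the factor $n$ contains the body. The *core* of an ellipsoid is its concentric dilate by $1/2$.

### 2.2. Certificates and ratios

Let $g=f^*+\varepsilon-f$. An evaluation at $z$ proves that $f\le f^*+\varepsilon$ on $B(z,g(z)^\alpha)\cap R$, as in Evtushenko's covering method [5]. We call $B(z,g(z)^\alpha)$ *the ball of $z$*. Its radius lies between $\mu$ and $\bar r=(1+n^{\beta/2})^\alpha$. A *certificate* is a finite subset of $R$ whose balls cover $R$, so $N_{best}$ is the least size of a certificate.

An *algorithm* $A$ is given $n,\alpha,\varepsilon$ and $f^*$. It evaluates $f$ adaptively, possibly at random, and may stop only when its points form a certificate. Let $N_A(f)$ be its expected number of evaluations; other computations are free. Define

$$\rho_A(\varepsilon)=\sup_{f\in\mathcal H}\frac{N_A(f)}{N_{best}(f)},\qquad \kappa(A)=\limsup_{\varepsilon\to0}\frac{\ln\rho_A(\varepsilon)}{\ln(1/\varepsilon)}.$$

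The methods of [6] are algorithms in this sense, although they do not use $f^*$. Both split a subproblem with the largest bound, and discard those with bound at most $f_{opt}+\varepsilon$, where $f_{opt}$ is the best value found.

- In $HOL^1$, an interval $[a,b]$ has bound $\max_x\min\{f(a)+(x-a)^\beta,\ f(b)+(b-x)^\beta\}$ and is split at the maximizer.
- In $HOL^n$, a box with centre $z$ and diagonal $\Delta$ has as bound the smaller of $f(z)+(\Delta/2)^\beta$ and the bound of its parent. It is split into a fixed number of equal parts along a longest edge.

For balls $B(z_i,r_i)$ covering $R$, we use the *depth*

$$h(x)=\max_i\,(r_i^2-\|x-z_i\|^2),$$

which is nonnegative on $R$. The sets on which each index attains the maximum are the convex cells of the power diagram [2].

## 3. Small Certificates

### 3.1. Hidden cusps

All our lower bounds use the following construction.

**LEMMA 1.** *Fix $0<c_0\le1$, and let $K=4c_0^{\beta-1}$ and $0<\eta\le\varepsilon/K$. Let $S\subset R$ be compact and nonempty, and let $D=\{\zeta\in R:\delta_S(\zeta)\ge c_0\}$. There are functions $f_\Xi\in\mathcal H$ with maximum $0$, indexed by the finite sets $\Xi\subset D$, such that:*

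*(i) for $f_\Xi$, the ball of $\zeta\in D$ has radius at least $\delta_S(\zeta)-C\eta$, and at least $\delta_S(\zeta)+\eta$ if $\zeta\in\Xi$;*

*(ii) $f_\Xi=f_\emptyset$ outside the cusps $B(\zeta,(K\eta)^\alpha)$, $\zeta\in\Xi$;*

*(iii) for $f_\emptyset$, if the ball of a point meets $S$, then its radius is $\mu$.*

*Proof.* Put $H_\zeta=(\delta_S(\zeta)+\eta)^\beta$ and

$$g_\emptyset(x)=\max\Big\{\varepsilon,\ \max_{\zeta\in D}\big[H_\zeta-\max\{\|x-\zeta\|^\beta,K\eta\}\big]\Big\},$$

$$g_\Xi(x)=\max\Big\{g_\emptyset(x),\ \max_{\zeta\in\Xi}\big[H_\zeta-\|x-\zeta\|^\beta\big]\Big\}.$$

Then $f_\Xi=\varepsilon-g_\Xi$ belongs to $\mathcal H$. For $x\in S$ we have $H_\zeta-\|x-\zeta\|^\beta\le c_0^{\beta-1}\eta\le\varepsilon$. Hence $g_\Xi=\varepsilon$ on $S$ and $f_\Xi^*=0$. Assertions (i) and (ii) follow from the definitions.

Suppose that $g_\emptyset(x)>\varepsilon$. Then $g_\emptyset(x)=H_\zeta-u$ for some $\zeta\in D$, with $u\ge\|x-\zeta\|^\beta$ and $K\eta\le u\le H_\zeta-K\eta$. By convexity of $u^\alpha+(H_\zeta-u)^\alpha$,

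$$\|x-\zeta\|+g_\emptyset(x)^\alpha\le (K\eta)^\alpha+(H_\zeta-K\eta)^\alpha\le H_\zeta^\alpha-K\eta\big(H_\zeta^{\alpha-1}-\varepsilon^{\alpha-1}\big).$$

As $\alpha>1$, the last parenthesis is at least $c_0^{1-\beta}/2$ for small $\varepsilon$. The right-hand side is therefore at most $\delta_S(\zeta)-\eta$, and the ball of $x$ misses $S$. ∎

Now draw $\Xi$ at random, independently of the algorithm. Suppose that, for every run on $f_\emptyset$, the probability that one of its first $T$ points lies in a cusp is at most $1/2$. Outside this event, the runs on $f_\Xi$ and $f_\emptyset$ agree for $T$ evaluations, during which $S$ can only be covered by balls of radius $\mu$. Averaging over $\Xi$ gives

$$N_A(f_\Xi)\ge c\min\{T,\ |S|_\mu\,\mu^{-n}\}\quad\text{for some }\Xi. \tag{1}$$

If each fixed point lies in a cusp with probability at most $\pi$, we may take $T=\lfloor 1/(2\pi)\rfloor$.

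### 3.2. Performance of $HOL^1$ and $HOL^n$

**THEOREM 1.** *Let $\alpha>1$ and $n\ge1$.*

*(a) There is $N_0=N_0(n)$ such that, for every algorithm $A$, some $f\in\mathcal H$ has $N_{best}\le N_0$ and $N_A(f)\ge c\,\varepsilon^{(n+1)/2-n\alpha}$.*

*(b) $HOL^n$, and $HOL^1$ when $n=1$, use at most $C\Phi\,\varepsilon^{(n+1)/2-n\alpha}$ evaluations, where $\Phi=N_{best}$ for $n\le2$ and $\Phi=N_{best}^{n+1}$ otherwise.*

*In particular, the optimal ratio has order $\varepsilon^{1-\alpha}$ for $n=1$ and $\varepsilon^{3/2-2\alpha}$ for $n=2$.*

*Proof.* (a) Place the origin at the centre of $R$ and write $x=(x',x_n)$. Apply Lemma 1 with $c_0=1/(8\sqrt n)$, $\eta=\varepsilon/K$ and

$$S=\{x:\|x'\|\le\varrho,\ |x_n|\le\varrho^2\},\qquad \varrho^2=c_1\eta,$$

where $c_1$ is a small constant. Let $\Xi=\{\xi+e_n/4,\ \xi-e_n/4\}$, with $\xi$ uniform in $S$. We build a certificate in three parts.

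By Lemma 1(i), the region $\|x\|\ge1/(4\sqrt n)$ is covered by the balls of a bounded number of its points.

The balls of the points $\pm e_j/4$ have radius at least $1/4-3\varrho$. If $6\sqrt n\varrho\le\|x\|\le1/(4\sqrt n)$, choose $j$ and a sign with $\pm x_j\ge\|x\|/\sqrt n$. Then

$$\|x\mp e_j/4\|^2\le \frac1{16}-\frac{\|x\|}{4\sqrt n}\le\Big(\frac14-3\varrho\Big)^2,$$

so $x$ is covered.

Finally, let $\|x\|\le6\sqrt n\varrho$ and $\zeta=\xi\pm e_n/4$. Then $\|x-\zeta\|^2=\|\zeta\|^2\mp x_n/2+O(\varrho^2)$. Thus $\delta_S(\zeta)\ge\|\zeta\|-C\varrho^2$, and $\|x-\zeta\|\le\|\zeta\|+C\varrho^2$ when $\pm x_n\ge0$. For small $c_1$, the balls of the two points of $\Xi$ cover these $x$. Hence $N_{best}\le N_0$.

Since $|S|\ge c\varepsilon^{(n+1)/2}$ and $\pi\le C\varepsilon^{n\alpha}/|S|$, inequality (1) proves (a).

(b) Consider the power cells in $R$ of a smallest certificate. The full-dimensional cells have at most $C\Phi$ vertices in total. For $n=2$ this follows from Euler's formula, and in general from the fact that $n$ facets determine a vertex.

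The $i$-th cell lies in $B(z_i,r_i)$, and on it

$$g(x)\ge r_i^\beta-\|x-z_i\|^\beta\ge c\,(r_i-\|x-z_i\|).$$

So a point $x$ of this cell with $g(x)\le\lambda$ lies in a spherical shell of width $C\lambda$. Some vertex $p$ of the cell satisfies $\langle p-x,x-z_i\rangle\ge0$, and then $\|p-x\|^2\le r_i^2-\|x-z_i\|^2\le C\lambda$. It follows that

$$|\{g\le\lambda\}|\le C\Phi\lambda^{(n+1)/2}. \tag{2}$$

A subproblem selected for splitting has a bound $\overline B>f_{opt}+\varepsilon$. Also $\overline B\ge f^*$, because a subproblem containing a maximizer is either still in the list or has been discarded. Hence $\overline B-f(z)\ge g(z)/2$ for every evaluated point $z$.

Consequently $g\le3\Delta^\beta$ on every box of diagonal $\Delta$ split by $HOL^n$, and on every interval of length $\Delta$ created by $HOL^1$. In particular $\Delta\ge c\mu$. The boxes have bounded aspect ratio, and those of a given level have disjoint interiors. By (2), at most $C\Phi\Delta^{\beta(n+1)/2-n}$ split boxes have a diagonal in $[\Delta,2\Delta]$. The same bound holds for the intervals of the final partition of $HOL^1$. Summing over dyadic $\Delta\ge c\mu$ proves (b). ∎

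## 4. Certification in Large Dimension

### 4.1. An algorithm that returns to discarded regions

Let $U$ be the set of points of $R$ not yet covered. The algorithm looks for points whose balls might cover a large part of $U$, whether or not these points are themselves covered. It has parameters $\eta\in[\mu^2,1]$ and $v>0$, and stops as soon as $U$ is empty. Put $K_1=\max\{\bar r,\ 1+\alpha\bar r^{1-\beta}\}$.

**Algorithm CUSP**

**1. Search.** For $\lambda=1,\frac12,\frac14,\dots$, as long as $\lambda\ge\eta$:

- form $Z=\{z\in R:\ |U\cap B(z,\delta_U(z)+2K_1\lambda)|_\mu\ge v\}$;
- evaluate $f$ on a maximal $\lambda^\alpha$-separated subset of $Z$;
- update $U$.

**2. Completion.** Evaluate $f$ on a maximal $\mu$-separated subset of $U$.

Every ball has radius at least $\mu$, so the result is a certificate.

### 4.2. Number of evaluations

Call $p$ a *$\lambda$-slope* of a function $\psi$ at $x$ if

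$$\psi(y)\ge\psi(x)+2\langle p,y-x\rangle-\lambda\quad\text{for all }y.$$

The $\lambda$-slopes at $x$ form a convex set. The next lemma is a version for functions of the count of Macbeath regions by volume in [1, Lemma 4.1].

**LEMMA 2.** *Let $X$ be a finite $\varrho$-separated set. For each $x\in X$, let $\mathcal E(x)\subset B(0,C)$ be an ellipsoid of $\lambda$-slopes of $\psi$ at $x$, with semi-axes $l_j(x)$. Then*

$$\sum_{x\in X}\ \prod_{j=1}^n l_j(x)\min\{1,\varrho\, l_j(x)/\lambda\}\le C'.$$

*Proof.* Let $X_p$ be the set of $x\in X$ for which $p$ lies in the core of $\mathcal E(x)$. For $x,x'\in X_p$ and $p'\in\mathcal E(x)$, adding the two slope inequalities gives $\langle p'-p,x'-x\rangle\le\lambda$. Thus the coordinate of $x'-x$ along the $j$-th axis of $\mathcal E(x)$ is at most $2\lambda/l_j(x)$ in absolute value.

Put $w(x)=\prod_j\max\{1,\lambda/(\varrho\, l_j(x))\}$. We have shown that $\#X_p\le Cw(x)$ for every $x\in X_p$. Hence $\sum_{x\in X_p}1/w(x)\le C$, and it remains to integrate over $p$. ∎

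**PROPOSITION 1.** *Let $h$ be the depth for the balls of a smallest certificate. Algorithm CUSP uses at most*

$$C\eta^{n-n\alpha}v^{-2}+C\mu^{-n}\big(N_{best}\,v+|\{x\in R:h(x)\le C\eta\}|_\mu\big)$$

*evaluations.*

*Proof.* Consider a search stage $\lambda$, and let

$$\psi(z)=\|z\|^2+\sup_{x\in U}\big(2\langle x,z\rangle-\|x\|^2\big).$$

Every $x\in U\cap B(z,\delta_U(z)+2K_1\lambda)$ is a $C\lambda$-slope of the second term at $z$. Every point of $B(z,\sqrt\lambda)$ is a $\lambda$-slope of the first term, and $\sqrt\lambda\ge\mu$. For $z\in Z$, the $C\lambda$-slopes of $\psi$ at $z$ therefore include a bounded convex set of volume at least $v$, and so an ellipsoid of volume at least $cv$. Lemma 2, with $\varrho=\lambda^\alpha\le\lambda$, bounds the cost of the stage by $C\lambda^{n-n\alpha}v^{-2}$. Summing over $\lambda$ gives the first term.

Let $B_i=B(z_i,r_i)$ be the balls of the certificate. We claim that after stage $\lambda$, for every $i$,

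$$|U\cap B_i|_\mu<v\qquad\text{or}\qquad\delta_U(z_i)\ge r_i-K_1\lambda. \tag{3}$$

Before the stage, (3) holds with $2\lambda$ in place of $\lambda$; initially this is because $K_1\ge\bar r$. The first alternative persists once it holds. If it fails, then $B_i\subset B(z_i,\delta_U(z_i)+2K_1\lambda)$, so $z_i\in Z$. A point $z$ within $\lambda^\alpha$ of $z_i$ is then evaluated. As $g(z)\ge r_i^\beta-\lambda$, its ball has radius at least $r_i-\alpha\bar r^{1-\beta}\lambda$ and contains $B(z_i,r_i-K_1\lambda)$. This proves (3).

The last stage has $\lambda<2\eta$. After it, each $x\in U$ either lies in a ball satisfying the first alternative, or has $\|x-z_i\|\ge r_i-2K_1\eta$ for all $i$. In the second case $h(x)\le C\eta$. This bounds $|U|_\mu$, and hence the cost of the completion. ∎

The remaining ingredient concerns only coverings by balls. It is proved in the appendix.

**PROPOSITION 2.** *For $n\ge2$ there are numbers $E_n=O(n^{1/4}\sqrt{\ln n})$ with the following property. Let $N$ balls with centres in $R$ and radii at most $\bar r$ cover $R$. Then, for $1/2\le b\le1$ and small $t$,*

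$$|\{x\in R:h(x)\le t\}|_{t^b}\le CN\,t^{\sqrt{2nb}-E_n}.$$

### 4.3. Coverings with a large shallow set

The following coverings come from products of polytopes in orthogonal subspaces, in the spirit of Lenz's construction for unit distances [4].

**LEMMA 3.** *Let $2\le m\le n+1$ and $d=\lceil(n+1)/m\rceil$, and let $\eta$ be small. There is a covering of $R$ by*

$$N\le C\max\{\sqrt\eta,\mu\}^{1-d}$$

*balls $B(z_i,r_i)$, with $r_i\ge c$ and $B(z_i,c)\subset R$, and a compact set $S\subset R$ such that*

$$\delta_S(z_i)\ge r_i-\eta/2\ \text{ for all } i,\qquad |S|_\mu\ge c\max\{\eta,\mu\}^{m-1}.$$

*Proof.* It suffices to obtain $r_i-C\eta$ in place of $r_i-\eta/2$, since $\eta$ may be rescaled. Split $\mathbb R^{n+1}$ orthogonally into nonzero subspaces $F_1,\dots,F_m$ of dimension at most $d$, and write $\xi=\xi_1+\dots+\xi_m$ accordingly. Put $\varrho=\max\{\sqrt\eta,\mu\}$, and let $Y_j$ be a maximal $\varrho$-separated subset of the unit sphere of $F_j$.

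A facet inequality of $\operatorname{conv}Y_j$ reads $\langle\xi_j,w\rangle\le a_w$, with $w\in F_j$ a unit vector and $1-\varrho^2/2\le a_w\le1$. The vertices of this facet lie within $\varrho$ of $w$. Hence there are at most $C\varrho^{1-d}$ facets in all. The caps $\langle\xi,w\rangle\ge a_w/\sqrt m$ cover the unit sphere $\mathbb S^n$, because a point outside all of them would have $\|\xi_j\|^2<1/m$ for every $j$.

The set $\mathbb T=\{\xi:\|\xi_j\|^2=1/m\text{ for all }j\}$ is a submanifold of $\mathbb S^n$ of codimension $m-1$. If $\varrho=\mu$, let $S^*=m^{-1/2}(Y_1\times\dots\times Y_m)$, which is $c\mu$-separated and $\mu$-dense in $\mathbb T$. Otherwise let $S^*$ be the closed $\eta$-neighbourhood of $\mathbb T$ in $\mathbb S^n$. In both cases,

$$\langle\xi,w\rangle-a_w/\sqrt m\le2\eta\quad\text{for all }\xi\in S^*\text{ and all }w.$$

Fix $\xi^0\in\mathbb T$. Keep only the caps with $k=\langle w,\xi^0\rangle\ge0$; the others miss a fixed neighbourhood of $\xi^0$. For $x\perp\xi^0$, consider the inverse stereographic projection

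$$\sigma(x)=\frac{2x+(1-\|x\|^2)\xi^0}{1+\|x\|^2}.$$

With $a=a_w/\sqrt m$, a direct computation gives

$$(1+\|x\|^2)\big(\langle\sigma(x),w\rangle-a\big)=(a+k)\big(r^2-\|x-z\|^2\big),$$

where $z=(w-k\xi^0)/(a+k)$ and $r=\sqrt{1-a^2}/(a+k)$.

The caps thus become balls with $c\le r\le C$ and $\|z\|\le C$, which cover a fixed ball $B(0,2\theta)$. The set $S=\sigma^{-1}(S^*)\cap B(0,\theta)$ satisfies $\delta_S(z)\ge r-C\eta$. It has the required value of $|S|_\mu$, because $\sigma$ is bi-Lipschitz on $B(0,2\theta)$.

Finally, shrink the configuration by a fixed factor and move it to the centre of $R$. Cover the rest of $R$ by a bounded number of balls of fixed small radius, with interior centres, that miss $S$. ∎

Apply Lemma 1 to this set $S$, with $c_0$ a small constant and $\Xi=\{z_i+\xi:1\le i\le N\}$, where $\xi$ is uniform in $B(0,\eta/4)$. The ball of $z_i+\xi$ has radius at least $r_i+\eta/4$, so it contains $B(z_i,r_i)$. Therefore

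$$N_{best}(f_\Xi)\le N,\qquad \pi\le CN\eta^{n\alpha-n}. \tag{4}$$

### 4.4. The optimal exponent

**THEOREM 2.** *For fixed $\alpha>1$, as $n\to\infty$,*

$$\inf_A\kappa(A)=n\alpha-\gamma(\alpha)\sqrt n+O\big(n^{1/4}\sqrt{\ln n}\big).$$

*The upper bound is achieved by the deterministic algorithm CUSP. Every algorithm, randomized or not, has $\kappa(A)\ge n\alpha-\gamma(\alpha)\sqrt n-O(1)$.*

*Proof.* Write $\gamma=\gamma(\alpha)$. Run CUSP with

$$v=\varepsilon^{\gamma\sqrt n},\qquad\eta=\varepsilon^s,\qquad s=\min\{\alpha',2\alpha\}-\frac{3\gamma}{(\alpha-1)\sqrt n}.$$

For large $n$ we have $0<s\le2\alpha$, so $\mu^2\le\eta\le1$. Since $sn(\alpha-1)\le n\alpha-3\gamma\sqrt n$, the first term in Proposition 1 is at most $C\varepsilon^{\gamma\sqrt n-n\alpha}$.

Apply Proposition 2 with $t=C\eta$ and $b=\min\{1,\alpha/s\}$, so that $t^b\ge\mu$. We have

$$s\sqrt{2nb}=\sqrt{2ns\min\{s,\alpha\}}=\gamma\sqrt n+O(1).$$

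The second term in Proposition 1 is thus at most $CN_{best}\,\varepsilon^{\gamma\sqrt n-n\alpha-O(E_n+1)}$. This proves the upper bound.

For the lower bound, put $u=\min\{\alpha',\alpha\}$ and $w=\min\{\alpha'/2,\alpha\}$, so that $\gamma=2\sqrt{uw}$. In Lemma 3 take $m=\lceil\sqrt{nw/u}\,\rceil$, which gives $d=\sqrt{nu/w}+O(1)$, and

$$\eta=\varepsilon^s,\qquad s=\alpha'+\frac{\alpha' d}{n}=\alpha'+O(n^{-1/2}).$$

Then $\eta^{n\alpha-n}=\mu^{n+d}$ and $N\le C\mu^{-d}$, so (4) gives $\pi\le C\mu^n$. By (1) and (4),

$$\rho_A(\varepsilon)\ge c\,\mu^{-n}\max\{\eta,\mu\}^{m-1}\max\{\sqrt\eta,\mu\}^{d-1}.$$

Hence $\kappa(A)\ge n\alpha-um-wd-O(1)=n\alpha-\gamma\sqrt n-O(1)$. ∎

The three regimes can be read from this proof. The search is affordable down to the accuracy $\varepsilon^{\alpha'}$. This accuracy is coarser than $\mu$ when $\alpha>2$, lies between $\mu$ and $\mu^2$ when $3/2<\alpha<2$, and is finer than $\mu^2$ when $\alpha<3/2$.

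**THEOREM 3.** *Fix $\alpha>1$. Let $A$ be $HOL^n$, or any algorithm that never evaluates $f$ in the ball of an earlier evaluation point. Then $\kappa(A)\ge n\alpha-\sqrt{2n}-O(1)$. In particular, $A$ is not optimal when $n$ is large.*

*Proof.* Use the construction leading to (4), with $m=\lceil\sqrt{n/2}\,\rceil$, $\eta=\varepsilon^s$ and $s=1+2/\sqrt n$. For large $n$, we have $\eta\ge\mu$ and $d=\sqrt{2n}+O(1)$.

A run on $f_\emptyset$ evaluates at most $C(\eta/\mu)^n$ distinct points in each ball $B(z_i,2\eta)$. For $HOL^n$, this holds because its points lie on a grid of mesh at least $c\mu$. For the other algorithms, the first such point has a ball of radius at least $c$, by Lemma 1(i), which excludes any second one.

The probability that the run ever meets a cusp is therefore at most

$$CN(\eta/\mu)^n\eta^{n\alpha-n}\le C\varepsilon^{2\alpha\sqrt n-s(d-1)/2}.$$

For large $n$, this tends to $0$ with $\varepsilon$. Taking $T=\infty$ in (1) gives $\rho_A(\varepsilon)\ge c\,\mu^{-n}\eta^{m-1+(d-1)/2}$. Finally, $s\,(m-1+(d-1)/2)=\sqrt{2n}+O(1)$. ∎

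## 5. Concluding Remarks

The difficult functions above attain their Hölder constant at cusps. The test functions of [6] are treated as Lipschitz functions with an enlarged constant, so there is no conflict with the ratio $1.4$ observed there.

We have not determined the optimal exponent for any fixed $n\ge3$, and our lower bounds do not apply to $\alpha=1$. Algorithm CUSP is designed to save evaluations, and we make no claim about its running time.

## 6. Appendix

*Proof of Proposition 2.* Replace each ball by its $3^n$ images under the coordinate maps $x_k\mapsto x_k,\,-x_k,\,2-x_k$. The new balls cover $Q=[-1,2]^n$. The depth on $R$ is unchanged, because a reflected centre is never closer to a point of $R$. We keep the letter $N$ for the new number of balls. Put

$$\ell_i(x)=2\langle z_i,x\rangle+r_i^2-\|z_i\|^2,\qquad\phi=\max_i\ell_i,\qquad D_i=\phi-\ell_i.$$

Each $D_i$ is convex and nonnegative. Let $\varrho=t^b\le\sqrt t$, and let $X$ be a maximal $\varrho$-separated subset of $\{x\in R:h(x)\le t\}$. We must bound $\varrho^n\#X$.

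**Step 1. A frame at each point.** For $x\in X$, choose $i_0$ with $D_{i_0}(x)=0$, and set

$$v_i=\frac{t}{t+D_i(x)}\,(z_i-z_{i_0}).$$

For $y\in Q$,

$$\ell_i(y)-\ell_{i_0}(y)=-D_i(x)+2\,\frac{t+D_i(x)}t\,\langle v_i,y-x\rangle, \tag{5}$$

$$0\le h(y)=h(x)+D_{i_0}(y)+2\langle z_{i_0}-x,y-x\rangle-\|y-x\|^2. \tag{6}$$

Choose $i_1,\dots,i_n$ successively, so that $v_{i_j}$ is farthest from the span of $v_{i_1},\dots,v_{i_{j-1}}$. Let $s_j$ be its distance from that span.

Take a unit vector $u$ orthogonal to this span, and let $\theta=\min\{1,t/(2s_j)\}$ and $y=x\pm\theta u$. By (5), $D_{i_0}(y)\le t$. With the appropriate sign, (6) gives

$$\theta^2+2\theta\,|\langle z_{i_0}-x,u\rangle|\le2t.$$

Hence $\theta<1$, $s_j\ge\sqrt{t/8}$ and $|\langle z_{i_0}-x,u\rangle|\le2s_j$.

Let $u_1,\dots,u_n$ be the Gram–Schmidt basis of $v_{i_1},\dots,v_{i_n}$, and put $s_{n+1}=\sqrt t$. We have $s_1\ge\dots\ge s_n$ and $|\langle v_i,u_j\rangle|\le s_j$ for all $i,j$. Three facts follow.

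**(F1)** *Let $1\le k\le n+1$. If $y\in Q$ and $D_{i_j}(y)\le C(t+D_{i_j}(x))$ for $0\le j<k$, then $\|y-x\|\le C's_k$.*

Indeed, (5) gives $|\langle v_{i_j},y-x\rangle|\le Ct$ for $1\le j<k$. Solving this triangular system gives $s_j|\langle u_j,y-x\rangle|\le Ct$ for these $j$. Then (6) yields $\|y-x\|^2\le Ct+Cs_k\|y-x\|$.

**(F2)** *The box centred at $x$ with half-sides $t/(2ns_j)$ along the $u_j$ lies in $Q$, and on it $D_i\le2(t+D_i(x))$ for all $i$.*

Indeed, its sides are $O(\sqrt t)$, and on it $|\langle v_i,y-x\rangle|\le t/2$, so that (5) applies.

**(F3)** *The $t$-slopes of $\phi$ at $x$ include an ellipsoid in $Q$ with semi-axes $cs_1,\dots,cs_n$.*

Indeed, let $w=t/(t+D_i(x))$. The affine minorant $(1-w)\ell_{i_0}+w\ell_i$ shows that $z_{i_0}+v_i$ is a $t$-slope. After division of the $j$-th coordinate by $s_j$, the vectors $v_{i_1},\dots,v_{i_n}$ form a triangular matrix with unit diagonal and entries of modulus at most $1$. The simplex which they span with $0$ then contains a ball of radius $c$.

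**Step 2. Making the frames uniform.** Round $s_j$ down to a power of $2$, clip it to $[\sqrt t,1]$, and write the result as $t^{(1-a_j)/2}$. With $a_0=1$, we have $1=a_0\ge a_1\ge\dots\ge a_n\ge0$. For $0\le j\le n$, let $\tau_j$ be the power of $2$ with

$$2(t+D_{i_j}(x))\le\tau_j<4(t+D_{i_j}(x)).$$

Fix $q\in(0,1)$ and an integer $k_0\ge1$, both depending only on $n$. Define the blocks

$$J_k=\{j:\ q^{k+1}<a_j\le q^k\},\qquad 0\le k<k_0.$$

At most $n+1$ of them are nonempty. To each nonempty block $J$ associate the polytope

$$P_J(x)=\{y\in Q:\ D_{i_j}(y)\le\tau_j\text{ for all }j\in J\}.$$

By (F2), its volume lies between $ct^n$ and $3^n$.

At the cost of a power of $\ln(1/t)$ in cardinality, pass to a subset $X'\subset X$ on which all the $a_j$ and $\tau_j$ are constant, and each $|P_J(x)|$ lies in a fixed interval $[V_J,2V_J)$. Put $V=\varrho^n\#X'\le C$ and $\Sigma=a_1+\dots+a_n$. Lemma 2 and (F3) give

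$$V\le C\prod_{j=1}^n\frac{\max\{\varrho,t/s_j\}}{s_j}\le Ct^{b\Sigma}. \tag{7}$$

The last step uses $\min\{b-\frac12+\frac{a_j}2,\ a_j\}\ge ba_j$. In particular $\prod_{j\le n}(s_j/\sqrt t)\le C/V$.

**Step 3. Few polytopes meet a typical cube.** Fix a nonempty block $J$. Let $l_1,\dots,l_n\le C$ be the semi-axes of the John ellipsoid of $P_J(x)$. The $n$-fold dilate of this ellipsoid contains the box of (F2). Comparing ordered semi-axes gives

$$\prod_j\max\{1,\sqrt t/l_j\}\le C\prod_j(s_j/\sqrt t)\le C/V.$$

Let $a\in[0,1]$ and $\Delta=t^{(1-a)/2}$. Then $\max\{1,\Delta/l_j\}\le Cl_j^{-a}\max\{1,\sqrt t/l_j\}$. So the number of cubes of a grid of mesh $\Delta$ that meet a bounded dilate of $P_J(x)$ is at most

$$C\Delta^{-n}V_J\prod_j\max\{1,\Delta/l_j\}\le C\Delta^{-n}V_J^{1-a}/V. \tag{8}$$

Each such cube contains at most $C(\Delta/\varrho)^n$ points of $X$. The polytopes $P_J(x)$ cover $X'$, and there are at most $N^{\#J}$ of them. Taking $a=0$ in (8), we obtain

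$$V_J\ge cV^2N^{-\#J}. \tag{9}$$

Draw $\lceil C_1/V_J\rceil$ independent uniform points of $Q$. For large $C_1$, they miss the core of the John ellipsoid of a given $P_J(x)$ with probability at most $1/(2n+2)$. We can therefore fix such samples, one for each block, so that for at least half of the points $x\in X'$ all these cores are hit. Keep only these $x$. For each $J$, call one sample point in the core the *$J$-label* of $x$.

Suppose that $x$ and $x'$ have the same $J$-label $y$. Let $j\in J$, and let $i$ and $i'$ be their respective indices $i_j$. The affine function $\chi=\ell_{i'}-\ell_i+\tau_j$ is nonnegative on $P_J(x')$, and $\chi(y)\le2\tau_j$ because $y\in P_J(x)$. Since $y$ lies in the core for $x'$, the point $y-(x'-y)/(2n+1)$ belongs to $P_J(x')$. Thus $\chi(x')\le(2n+2)\chi(y)$, and

$$D_i(x')\le(4n+4)\tau_j. \tag{10}$$

As $D_i(x)\le\tau_j/2$, convexity places $x'$ in the dilate of $P_J(x)$ about $x$ by the factor $8n+8$.

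For $J=J_k$, take $a=q^k$ and $\Delta_k=t^{(1-q^k)/2}$. Say that a label *occurs* in a cube of mesh $\Delta_k$ if some point of the cube carries it. By (8), there are at most $C\Delta_k^{-n}V_J^{-a}/V$ occurrences in all. For large $C_2$, the cubes with more than $C_2V_J^{-a}V^{-2}$ labels thus contain at most $\#X'/(4n+4)$ points. Delete these points, for every block. At least a quarter of $X'$ remains. By (9), the remaining points of any cube of mesh $\Delta_k$ carry at most

$$CN^{q^k\#J_k}\,V^{-4} \tag{11}$$

different $J_k$-labels.

**Step 4. Counting.** By (10) and (F1), the points that share their labels for $J_0,\dots,J_{k-1}$ form a set of diameter at most $C\Delta_k$, for $0\le k\le k_0$. Such a set meets a bounded number of cubes of mesh $\Delta_k$. So, for $k<k_0$, (11) bounds the number of choices for its next label.

Multiply these bounds, and use $\sum_kq^k\#J_k\le(1+\Sigma)/q$. Each final class has diameter at most $C\Delta_{k_0}$, and therefore

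$$V\le C\,t^{n(1-q^{k_0})/2}\;V^{-4k_0}\,N^{(1+\Sigma)/q}. \tag{12}$$

Write $V=t^\omega$ and $N=t^{-\nu}$. We may assume $\omega+\nu\le\sqrt{2nb}$, as otherwise there is nothing to prove. By (7), $b\Sigma\le\omega+o(1)$ as $t\to0$. Then (12) gives

$$(\omega+\nu+b)^2\ge4\nu(\omega+b)\ge bq\Big[2n(1-q^{k_0})-(16k_0+4)\sqrt{2nb}\Big]-o(1).$$

Choose $\theta=n^{-1/4}\sqrt{\ln n}$, $q=1-\theta$ and $k_0=\lceil\theta^{-1}\ln(1/\theta)\rceil$. Then $q^{k_0}\le\theta$, and

$$\omega+\nu\ge\sqrt{2nb}-2\theta\sqrt{2n}-16k_0-5-o(1).$$

We have $V=Nt^{\omega+\nu}$, and $\varrho^n\#X$ exceeds $V$ by at most a power of $\ln(1/t)$. The proposition follows with $E_n=2\theta\sqrt{2n}+16k_0+6$. ∎

## References

1. Arya, R., Arya, S., da Fonseca, G.D., and Mount, D.M. (2019), Optimal Bound on the Combinatorial Complexity of Approximating Polytopes, arXiv:1910.14459.
2. Aurenhammer, F. (1987), Power Diagrams: Properties, Algorithms and Applications, *SIAM Journal on Computing* **16**, 78–96.
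3. Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021), Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates, arXiv:2102.01977.
4. Erdős, P. (1960), On Sets of Distances of $n$ Points in Euclidean Space, *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* **5**, 165–169.
5. Evtushenko, Yu.G. (1971), Numerical Methods for Finding Global Extrema (Case of a Non-uniform Mesh), *USSR Computational Mathematics and Mathematical Physics* **11**(6), 38–54.
6. Gourdin, E., Jaumard, B., and Ellaia, R. (1996), Global Optimization of Hölder Functions, *Journal of Global Optimization* **8**, 323–348.
7. Hansen, P., Jaumard, B., and Lu, S.-H. (1991), On the Number of Iterations of Piyavskii's Global Optimization Algorithm, *Mathematics of Operations Research* **16**, 334–350.
8. John, F. (1948), Extremum Problems with Inequalities as Subsidiary Conditions, in *Studies and Essays Presented to R. Courant*, Interscience, New York, pp. 187–204.
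9. Lera, D. and Sergeyev, Ya.D. (2002), Global Minimization Algorithms for Hölder Functions, *BIT* **42**, 119–133.
10. Piyavskii, S.A. (1972), An Algorithm for Finding the Absolute Extremum of a Function, *USSR Computational Mathematics and Mathematical Physics* **12**, 57–67.
11. Zhao, R. (2026), The Instance-Dependent Price of Certified Lipschitz Optimization, arXiv:2612.00986.
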